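\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{Regional Control of an Alien Predator: the Exact Eradication Threshold and the Minimal Duration of Outbreaks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study a planar prey-predator system with diffusion and with local or nonlocal predation, in which the predators are controlled in a subregion. Ani\c{t}a, Capasso and Dimitriu proved that the predators are eradicable when a certain principal eigenvalue $\lambda$ is positive. We show that they are eradicable if and only if $\lambda\ge0$ and $\mu>0$, where $\mu$ is their decay rate in the absence of prey. This holds for a bounded removal rate and, with the limiting eigenvalues, for controls restricted only by the nonnegativity of the state.

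We then treat the case $\lambda<0<\mu$, for a bounded removal rate and with releases of arbitrary size allowed. Here the predators may still tend to zero outside an exceptional set of times. We compute the least possible density of this set in terms of four principal eigenvalues, and construct a control attaining it. If the predation intensity is bounded away from zero, then for any control region of positive measure the exceptional times in $(0,T)$ can be confined to a set of measure at most $(4/\mu+o(1))\log T$. The constant $4/\mu$ is optimal.
\end{abstract}

{\bf Keywords:} Zero-stabilization; regional control; prey-predator system; principal eigenvalue; prey refuge.

\section{Setting of the problem}

Let $\Omega\subset\mathbb R^2$ be a smooth, bounded, connected habitat, and let $\omega\subset\Omega$ be a measurable set of positive measure. The densities $h$ of the prey and $p$ of the predators obey the system studied in \cite{ACD}:
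\begin{equation}\label{sys}
\left\{\begin{array}{ll}
\partial_th-d_1\Delta h=r(x)h-\rho(x)h^2-h\,Bp & \mbox{in }\Omega\times(0,+\infty),\\
\partial_tp-d_2\Delta p=-a(x)p+c_0h\,Bp+\chi_\omega(x)u & \mbox{in }\Omega\times(0,+\infty),\\
\partial_\nu h=\partial_\nu p=0 & \mbox{on }\partial\Omega\times(0,+\infty),\\
h(\cdot,0)=h_0,\quad p(\cdot,0)=p_0 & \mbox{in }\Omega.
\end{array}\right.
\end{equation}
The constants $d_1,d_2,c_0$ are positive, the operator $B$ acts in the space variable, and $u$ is the control. The hypotheses of \cite{ACD} are in force throughout:
\begin{itemize}
\item[{\bf (A1)}] The functions $r,\rho,a,h_0,p_0$ belong to $L^\infty(\Omega)$, with $r\ge r_0>0$ and $\rho\ge\rho_0>0$. The data $h_0,p_0$ are nonnegative, and neither vanishes identically.
\item[{\bf (A2)}] $B$ is linear, is bounded on $L^2(\Omega)$ and on $L^\infty(\Omega)$, and preserves nonnegativity.
\end{itemize}
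We call $b=B1$ the predation intensity. The main examples are local predation, $By=by$, and nonlocal predation, $(By)(x)=\int_\Omega\kappa(x,x')y(x')\,dx'$ with a bounded kernel $\kappa\ge0$. When $c_0=1$, one may also read $h$ and $p$ as the susceptibles and the infectives of an SIR model.

Controls and solutions are taken to be bounded on bounded time intervals. A control is {\it $\infty$-admissible} if the corresponding solution is global and $h,p\ge0$. For $\gamma\in[0,+\infty)$, it is {\it $\gamma$-admissible} if in addition $u\ge-\gamma p$ in $\omega$. Thus $\gamma$ is the largest removal rate available, and
$$u=-\gamma p+v,\qquad v\ge0.$$
We refer to $v$ as the release. Every locally bounded $v\ge0$ gives a unique global nonnegative solution, because $h$ is bounded a priori and the equation for $p$ is linear.

\medskip
{\bf Definition.} Let $\gamma\in[0,+\infty]$. The predators are {\it $\gamma$-eradicable} if, for all data as in (A1), some $\gamma$-admissible control gives
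\begin{equation}\label{erad}
\lim_{t\to+\infty}\|p(\cdot,t)\|_{L^\infty(\Omega)}=0.
\end{equation}
For $\gamma=+\infty$ this is the zero-stabilizability with state constraints of \cite{ACD}.
\medskip

Let $K\in C(\overline\Omega)$, $\min K>0$, be the positive solution of $-d_1\Delta K=rK-\rho K^2$, $\partial_\nu K=0$ (see \cite{AFL,ACD}). For $q\in L^\infty(\Omega)$ and $s\ge0$, denote by $\Lambda(q,s)$ the principal eigenvalue of
\begin{equation}\label{eig}
-d_2\Delta\Psi+q\Psi-sc_0K\,B\Psi=\Lambda\Psi\ \mbox{ in }\Omega,\qquad\partial_\nu\Psi=0\ \mbox{ on }\partial\Omega.
\end{equation}
Put $\lambda_\gamma(s)=\Lambda(a+\gamma\chi_\omega,s)$, and let $\lambda_\infty(s)\le+\infty$ be its monotone limit as $\gamma\to+\infty$. The numbers
$$\lambda_\gamma=\lambda_\gamma(1)\ \le\ \mu_\gamma=\lambda_\gamma(0)$$
are the decay rates of the predators when the prey is at carrying capacity and when it is absent.

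Theorem 1.1 of \cite{ACD}, which extends a result of \cite{AFL}, states that $u=-\gamma p$ gives (\ref{erad}) if $\gamma<+\infty$ and $\lambda_\gamma>0$. Periodic environments are considered in \cite{AT}. A necessary and sufficient condition is obtained in \cite{A14} for a linear nonlocal equation, while for a prey-predator system that paper gives a necessary condition and a separate sufficient one. In this literature sufficiency typically requires a strict inequality for an eigenvalue, and necessity yields the weak inequality (see also the survey \cite{AC}). Our first result closes this gap.

\begin{theorem}\label{t1}
Let $\gamma\in[0,+\infty]$. The predators are $\gamma$-eradicable if and only if
\begin{equation}\label{crit}
\lambda_\gamma\ge0\quad\mbox{and}\quad\mu_\gamma>0.
\end{equation}
In that case the feedback $u=-\Gamma(t)p$ gives {\rm(\ref{erad})} for all data. Here $\Gamma\equiv\gamma$ if $\gamma<+\infty$. If $\gamma=+\infty$, then $\Gamma\ge0$ is any locally bounded function tending to $+\infty$.
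\end{theorem}

The new case is $\lambda_\gamma=0$. For finite $\gamma$ it is a counterpart of the global stability results at $R_0=1$ for epidemic models, such as \cite{MWW}. For $\gamma=+\infty$ the limiting operator may be reducible, since $\omega$ may disconnect the habitat, and no strictly positive eigenfunction is available.

Our main concern is what survives when (\ref{crit}) fails. From now on in this section, $\gamma<+\infty$. If $\mu_\gamma\le0$, the total number of predators stays bounded away from zero under every $\gamma$-admissible control (Lemma \ref{lpar}(c)). There remains the case $\lambda_\gamma<0<\mu_\gamma$.

\medskip
{\bf Definition.} A control {\it eradicates the predators outside} a measurable set $S\subset[0,+\infty)$ if $\|p(\cdot,t)\|_{L^\infty(\Omega)}\to0$ as $t\to+\infty$ with $t\notin S$. The {\it density} of $S$ is $\lim_{T\to+\infty}|S\cap(0,T)|/T$, and the lower and upper densities are defined likewise.
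\medskip

Two eigenvalues of the prey now enter. Let $\sigma(M)$ be the principal Neumann eigenvalue of $-d_1\Delta-r+Mb$, and set
$$g=-\sigma(0)\ge r_0,\qquad\sigma=\lim_{M\to+\infty}\sigma(M)\in[-g,+\infty],\qquad\sigma^+=\max\{\sigma,0\}.$$
Thus $g$ is the growth rate of a rare prey, and $\sigma$ is its decay rate when confined to the refuge $\{b=0\}$. The second quantity is familiar from models with a protection zone \cite{DS}.

\begin{theorem}\label{t2}
Let $\gamma<+\infty$ and $\lambda_\gamma<0<\mu_\gamma$. Define
$$\Theta=\left[1+\frac{\sigma^+}{g}\left(1+\frac{\mu_\gamma}{|\lambda_\gamma|}\right)\right]^{-1}\qquad(\Theta=0\mbox{ if }\sigma=+\infty).$$
{\rm(i)} For each $\eta>0$ there is $\varepsilon>0$ such that, for all data and all $\gamma$-admissible controls,
$$\liminf_{T\to+\infty}\frac1T\left|\left\{t\in(0,T);\ \|p(\cdot,t)\|_{L^1(\Omega)}>\varepsilon\right\}\right|\ge\Theta-\eta.$$
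In particular, if such a control eradicates the predators outside $S$, then $S$ has lower density at least $\Theta$.

\noindent{\rm(ii)} There are a piecewise constant release $v=v(t)\ge0$ and a set $S$ of density $\Theta$ such that $u=-\gamma p+v$ eradicates the predators outside $S$, for all data.
\end{theorem}

Part (ii) has content exactly when $\sigma>0$. The optimal control runs through cycles of three phases. Predators are released for a time $\tau_1$, and the prey falls to about $e^{-\sigma\tau_1}$. The prey needs a time $\tau_2=\sigma\tau_1/g$ to recover, during which the predators starve. They need a further time $\tau_3=\mu_\gamma\tau_2/|\lambda_\gamma|$ to return. The ratio $\tau_1/(\tau_1+\tau_2+\tau_3)$ is $\Theta$, and (i) says that no other strategy does better.

When $b$ is bounded away from zero we have $\Theta=0$, and the exceptional set can be measured on a finer scale.

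\begin{theorem}\label{t3}
Let $\gamma<+\infty$ and $\lambda_\gamma<0<\mu_\gamma$.

\noindent{\rm(i)} If, for some data, a $\gamma$-admissible control eradicates the predators outside $S$, then
\begin{equation}\label{four}
\limsup_{T\to+\infty}\frac{|S\cap(0,T)|}{\log T}\ge\frac4{\mu_\gamma}.
\end{equation}
{\rm(ii)} If $b\ge b_0>0$ a.e. in $\Omega$, there are a piecewise constant release $v=v(t)\ge0$ and a set $S$ with equality in {\rm(\ref{four})}, such that $u=-\gamma p+v$ eradicates the predators outside $S$, for all data.
\end{theorem}

Hence, if $a$ and $b$ have positive lower bounds, the conclusion (\ref{erad}) of \cite{ACD} can be achieved with no eigenvalue condition, however small $\omega$ and $\gamma$ are, once a set of times of logarithmic size is excluded. We know of no earlier result of the type of Theorems \ref{t2} and \ref{t3}.

Several ideas in the proofs come from elsewhere. The concavity in Lemma \ref{leig} is a version of Kingman's theorem \cite{Ki}. The quantity $Z_k$ of Section 3 is an average Lyapunov function in the spirit of Hofbauer \cite{Ho}, and sojourn times governed by ratios of eigenvalues are classical near heteroclinic cycles \cite{Ga}. The number $4$ arises from a reduction to the folklore problem of online bidding, whose solution by doubling is presented in \cite{CKNY}.

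The three theorems are proved in Sections 2, 3 and 4, respectively. Section 5 discusses their scope. The Appendix contains the spectral lemmas and the parabolic estimates.

\section{Proof of Theorem \ref{t1}}

We write $\|\cdot\|_j$ for the norm of $L^j(\Omega)$, and put
$$N(t)=\|p(\cdot,t)\|_1,\qquad\beta=\rho_0\min K.$$
Differential inequalities are meant in the weak Neumann sense, that is, tested against nonnegative functions of $H^1(\Omega)$. The comparison principle applies to each equation of (\ref{sys}) when the other unknown is frozen. For $d>0$, the Neumann heat semigroup satisfies the standard bounds (see e.g. \cite{Da})
\begin{equation}\label{heat}
\begin{array}{c}
\|e^{td\Delta}\|_{L^1\to L^2}+\|e^{td\Delta}\|_{L^2\to L^\infty}\le C(1+t^{-1/2})\quad(t>0),\\[1mm]
e^{td\Delta}y\ge c\|y\|_1\quad(y\ge0,\ t\ge1/2).
\end{array}
\end{equation}
The letters $c,C$ denote positive constants, which in this section may depend on the solution. By Lemma \ref{leig}, condition (\ref{crit}) is equivalent to
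\begin{equation}\label{crit2}
\lambda_\gamma(s)>0\quad\mbox{for every }s\in[0,1).
\end{equation}

{\it Necessity.} Suppose that $\lambda_\gamma(s)\le0$ for some $s\in[0,1)$. If $\gamma<+\infty$, let $\phi$ be the positive adjoint eigenfunction for $\lambda_\gamma(s)$. If $\gamma=+\infty$, apply Lemma \ref{lcomp} to the adjoint eigenfunctions for $\lambda_n(s)\le0$, $n\in\mathbb N$. This gives $0\le\phi\in H^1\cap L^\infty$ with
$$\|\phi\|_2=1,\qquad\phi=0\mbox{ in }\omega,\qquad-d_2\Delta\phi+a\phi\le sc_0B^*(K\phi).$$
In both cases, under any $\gamma$-admissible control,
$$\frac d{dt}\int_\Omega p\phi\,dx\ge c_0\int_\Omega(h-sK)\phi\,Bp\,dx.$$
Take $p_0\equiv1$ and assume (\ref{erad}). By Lemma \ref{lpar}(a), $h\ge sK$ after some time $T$. From then on $\int_\Omega p\phi\,dx$ is nondecreasing and tends to zero, so $p(\cdot,T)\phi=0$.

For finite $\gamma$ this contradicts Lemma \ref{lpar}(c). For $\gamma=+\infty$ we use the classical logarithmic test function $\phi^2/(p+\delta)$, $\delta>0$. The control term vanishes, and Young's inequality gives
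$$\frac d{dt}\int_\Omega\phi^2\log(p+\delta)\,dx\ge-d_2\|\nabla\phi\|_2^2-\|a\|_\infty.$$
Integrating over $(0,T)$, we get $\log\delta\ge-CT$ for every $\delta>0$, which is impossible.

\medskip
{\it Sufficiency.} Assume (\ref{crit2}) and let $u=-\Gamma(t)p$. For each $s\in[0,1)$ there is a finite $\gamma(s)\le\gamma$ with $\lambda_{\gamma(s)}(s)>0$, and $\Gamma(t)\ge\gamma(s)$ for large $t$.

{\it Step 1: $p$ is bounded.} Put $D(t)=\int_\Omega h\,Bp\,dx$. Since $h$ is bounded, integration of the prey equation gives $\int_t^{t+1}D\le C$. Testing the predator equation with the eigenfunction for $\mu'=\lambda_{\gamma(0)}(0)>0$, we obtain, for large $\tau$ and all $t\ge\tau$,
\begin{equation}\label{mass}
N(t)\le Ce^{-\mu'(t-\tau)}N(\tau)+C\int_\tau^te^{-\mu'(t-t')}D(t')\,dt'.
\end{equation}
So $N$ is bounded, and by Lemma \ref{lpar}(b) so is $\|p(\cdot,t)\|_\infty$.

{\it Step 2: for each $\varepsilon>0$ there is $s\in(0,1)$ such that, for large $t$,}
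\begin{equation}\label{dep}
\|p(\cdot,t)\|_2\ge\varepsilon\quad\Longrightarrow\quad h(\cdot,t)\le sK.
\end{equation}
Let $\bar h=(1+\theta e^{-\beta t})K\ge h$ be the supersolution of Lemma \ref{lpar}(a). The difference $w=\bar h-h$ satisfies $\partial_tw-d_1\Delta w\ge-Cw+h\,Bp$. By (\ref{heat}),
\begin{equation}\label{gap}
\bar h(x,t)-h(x,t)\ge c\int_0^{t-1}e^{-C(t-t')}D(t')\,dt'.
\end{equation}
If $\|p(\cdot,t)\|_2\ge\varepsilon$, then $N(t-1)\ge c\varepsilon$ by Lemma \ref{lpar}(b). For $L=L(\varepsilon)$ large enough, (\ref{mass}) then gives $\int_{t-1-L}^{t-1}D\ge c\varepsilon$. So the right-hand side of (\ref{gap}) has a positive lower bound independent of $t$. As $\bar h\to K$, (\ref{dep}) follows.

{\it Step 3: convergence.} Consider the measurable sets $F\subset\Omega$ for which $\int_Fp\,dx\to0$ as $t\to+\infty$. By Step 1 this family is closed under countable unions. Fix a member $F$ of maximal measure.

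Let $s_n$ correspond to $\varepsilon=1/n$ in (\ref{dep}), and put
$$q_n=a+\gamma(s_n)\chi_\omega+n\chi_F,\qquad\Lambda_n=\Lambda(q_n,s_n)>0.$$
Let $\Phi_n>0$ be the adjoint eigenfunction with $\|\Phi_n\|_2=1$, and let $m_n(t)=\int_\Omega p\Phi_n\,dx$. At almost every large $t$ with $m_n(t)\ge1/n$, (\ref{dep}) applies, and therefore
$$m_n'\le-\Lambda_nm_n+n\int_Fp\Phi_n\,dx\le-\frac{\Lambda_n}{2n}.$$
It follows that $m_n(t)\le1/n$ for large $t$.

Suppose that $(\Lambda_n)$ is bounded. By Lemma \ref{lcomp}, a subsequence of $(\Phi_n)$ converges in $L^2$ to a nonzero $\phi\ge0$ that vanishes in $F$. Since $p$ is bounded, $\int_\Omega p\phi\,dx\to0$. Then $F\cup\{\phi>0\}$ belongs to the family, contrary to the choice of $F$.

So $(\Lambda_n)$ is unbounded, and Lemma \ref{leig}(a) shows that $\Lambda(q_n,2)>0$ for some $n$. Let $m$ be the integral of $p$ against the corresponding adjoint eigenfunction. As $h\le2K$ for large $t$, we have $m'\le-\Lambda(q_n,2)m+o(1)$. Hence $N(t)\to0$, and Lemma \ref{lpar}(b) gives (\ref{erad}). \hfill$\Box$

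\medskip
{\bf Remark.} Let $\gamma<+\infty$, assume (\ref{crit}), and take $u=-\gamma p$. Then, for all data and for large $t$, $p(x,t)$ lies between two positive multiples of $e^{-\lambda_\gamma t}$ if $\lambda_\gamma>0$, and of $1/t$ if $\lambda_\gamma=0$.

Indeed, let $\Phi$ be the adjoint eigenfunction for $\lambda_\gamma$ and $m=\int_\Omega p\Phi\,dx$. By Lemma \ref{lpar}(b),(c), $p\asymp m$ uniformly in $x$ for $t\ge1$. Moreover,
$$m'=-\lambda_\gamma m-c_0\int_\Omega(K-h)\Phi\,Bp\,dx,$$
so $m'/m\to-\lambda_\gamma$. By Lemma \ref{lpar}(a), $-Ce^{-\beta t}\le K-h\le yK$, where $y=1-\vartheta$ satisfies $y'\le-\beta y/2+Cm$ for large $t$. If $\lambda_\gamma>0$, then $\|K-h\|_\infty$ is integrable in time, which proves the claim. If $\lambda_\gamma=0$, then $y=O(m)$ and $e^{-\beta t}=o(m)$. Also $b\not\equiv0$, because $\lambda_\gamma\ne\mu_\gamma$, and so $D\asymp m$. Now (\ref{gap}) gives $K-h\asymp m$. Thus $-m'\asymp m^2$ and $m\asymp1/t$.

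\section{Proof of Theorem \ref{t2}}

In this section and the next, $\gamma<+\infty$, the controls are $\gamma$-admissible, and $\lambda=\lambda_\gamma<0<\mu=\mu_\gamma$. Let $\psi$, $\Psi$ and $\zeta$ be positive eigenfunctions for $\mu$, $\lambda$ and $\sigma(0)=-g$, with $\min\psi=1$ and $\max\zeta=1$. The constants $c,C$ no longer depend on the data.

Fix $s\in(0,1)$ with $\alpha:=-\lambda_\gamma(s)>0$. By Lemma \ref{leig}, $\alpha\to|\lambda|$ as $s\to1$. Fix also a nonzero function $0\le\xi\in L^\infty(\Omega)$, and measure the depletion of the prey by
$$X(t)=\min\{X\ge0;\ h(\cdot,t)\ge e^{-X}\xi\},$$
which is finite for $t>0$. The next lemma describes an interval at the end of which the predators are rare.

\begin{lemma}\label{lquiet}
There is a constant $C_*$, and for each $L\ge1$ there is $\varepsilon_L\in(0,1)$, with the following property. If $t_0>0$ and $N(t_0+L)\le\varepsilon_L$, then, with $\tau=\min\{L,X(t_0)/g\}$,
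\begin{align}
X(t_0+L)&\le X(t_0)-g\tau+C_*,\label{qx}\\
\log N(t_0+L)&\ge\log N(t_0)+\alpha L-(\mu+\alpha)\tau-C_*.\label{qn}
\end{align}
Neither $C_*$ nor $\varepsilon_L$ depends on $t_0$, the data or the control, and $C_*$ does not depend on $L$.
\end{lemma}

{\it Proof.} Shift $t_0$ to $0$ and write $X=X(0)$. Let $H$ solve the prey equation without predators, with $H(\cdot,0)=e^{-X}\xi$. It is bounded uniformly in $X$, so (\ref{heat}) gives $H(\cdot,1)\ge c_1e^{-X}$. If $y'=y(g-\|\rho\|_\infty y)$ and $y(1)=c_1e^{-X}$, then $y\zeta$ is a subsolution, and
$$1/y(t)\le c_1^{-1}e^{X-g(t-1)}+\|\rho\|_\infty/g.$$
Consequently
\begin{equation}\label{H}
H(\cdot,t)\ge c\,e^{-(X-gt)^+}\quad(t\ge1),\qquad H(\cdot,t)\ge\sqrt s\,K\quad(t\ge X/g+\ell),
\end{equation}
where $c$ and $\ell\ge1$ do not depend on $X$. The second bound follows from the first, by starting the subsolution $\vartheta K$ of Lemma \ref{lpar}(a) at time $1+X/g$.

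Let $\underline h$ solve the prey equation with the actual $p$ and with the same initial value as $H$. Then $\underline h\le h$ and $\underline h\le H\le\|\xi\|_\infty e^{-X+\|r\|_\infty t}$. The difference $w=H-\underline h$ satisfies $\partial_tw-d_1\Delta w\le\|r\|_\infty w+H\,Bp$. With $W$ as in Lemma \ref{lpar}(c), we get on $[0,L]$
$$w\le\|\xi\|_\infty e^{-X+\|r\|_\infty L}\,W\le\|\xi\|_\infty e^{\|r\|_\infty L}C_L\varepsilon_L\,e^{-X}.$$
Since $H\ge ce^{-X}$ for $t\ge1$, a small enough $\varepsilon_L$ ensures that $h\ge\sqrt s\,H$ on $[1,L]$. As $(X-gL)^+=X-g\tau$, (\ref{H}) gives (\ref{qx}).

Put $t_1=\min\{L,X/g+\ell\}\in[1,\tau+\ell]$. By Lemma \ref{lpar}(c), $p(\cdot,1)\ge cN(0)$. Comparison with a multiple of $e^{-\mu t}\psi$ gives $p(\cdot,t_1)\ge cN(0)e^{-\mu t_1}$. On $(t_1,L)$ we have $h\ge sK$, so $e^{\alpha t}$ times the eigenfunction for $\lambda_\gamma(s)$ is a subsolution of the predator equation. Therefore $N(L)\ge cN(0)e^{-\mu t_1+\alpha(L-t_1)}$, which implies (\ref{qn}). \hfill$\Box$

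\medskip
We weight the two inequalities so that $\tau$ cancels. For $k\ge1$ set
$$A=\frac{\mu+\alpha}g,\qquad N_k=N(kL),\qquad X_k=X(kL),\qquad Z_k=\log\min\{N_k,\varepsilon_L\}-AX_k.$$
Each $Z_k$ is finite and negative. Call the index $k$ {\it quiet} if $N_{k+1}\le\varepsilon_L$. With $C_1=(1+A)C_*$,
\begin{equation}\label{Z}
Z_{k+1}-Z_k\ge\left\{\begin{array}{ll}\alpha L-C_1&\mbox{if $k$ is quiet},\\-A(X_{k+1}-X_k)&\mbox{otherwise}.\end{array}\right.
\end{equation}

{\it Proof of} (i). We may assume that $\sigma<+\infty$. Let $\sigma'>\sigma^+$. Lemma \ref{lcomp}, applied to the eigenfunctions for $\sigma(n)\le\sigma$, provides a nonzero $0\le\xi\in H^1\cap L^\infty$ with
$$b\xi=0,\qquad-d_1\Delta\xi\le(r+\sigma)\xi.$$
Scale it so that $\rho\xi\le\sigma'-\sigma$, and use it in the definition of $X$. Since $0\le Bp\le\|p\|_\infty b$, we have $\xi\,Bp=0$. Hence $e^{-X_k-\sigma'(t-kL)}\xi$ is a subsolution of the prey equation for $t\ge kL$, however large $p$ may be. This shows that $X_{k+1}\le X_k+\sigma'L$.

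Take $L>C_1/\alpha$, and let $n'$ be the number of indices in $\{1,\dots,n\}$ that are not quiet. Summing (\ref{Z}), we get $(n-n')(\alpha L-C_1)-n'A\sigma'L\le-Z_1$. Thus
$$\liminf_{n\to\infty}\frac{n'}n\ge\frac{\alpha-C_1/L}{\alpha-C_1/L+A\sigma'}.$$
As $L\to+\infty$, the right-hand side tends to $[1+\frac{\sigma'}g(1+\frac\mu\alpha)]^{-1}$. It therefore exceeds $\Theta-\eta$ if we choose first $s$ near $1$ and $\sigma'$ near $\sigma^+$, and then $L$ large. If $k$ is not quiet, Lemma \ref{lpar}(c) gives $N>\varepsilon_L/C_L$ on all of $[(k+1)L,(k+2)L]$. So (i) holds with $\varepsilon=\varepsilon_L/C_L$.

\medskip
{\it Proof of} (ii). If $\sigma\le0$, take $v=0$ and $S=[0,+\infty)$. Assume now that $\sigma>0$.

We use two facts about a release $v=v(t)$. First, by Duhamel's formula and (\ref{heat}),
\begin{equation}\label{rel}
v\equiv v_0\mbox{ on }(t-1,t)\quad\Longrightarrow\quad p(\cdot,t)\ge v_0\int_{1/2}^1e^{-(\|a\|_\infty+\gamma)t'}e^{t'd_2\Delta}\chi_\omega\,dt'\ge c_2v_0,
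\end{equation}
with $c_2>0$. Second, $y(t)\psi$ is a supersolution of the predator equation if $y'=(-\mu+C\|h\|_\infty)y+v$. Hence
\begin{equation}\label{up}
\|p(\cdot,t)\|_\infty\le C\exp\Big(C\int_0^t\|h(\cdot,t')\|_\infty dt'\Big)\Big(e^{-\mu t}\|p(\cdot,0)\|_\infty+\int_0^te^{-\mu(t-t')}v(t')\,dt'\Big).
\end{equation}

We first build one cycle. Let $0<\sigma'<\sigma$ and choose $M$ with $\sigma(M)\ge\sigma'$. For $\tau_1\ge1$ put
$$\tau_2=\sigma'\tau_1/g,\qquad\tau_3=\mu\tau_2/|\lambda|,\qquad\bar\tau=\tau_1+\tau_2+\tau_3.$$
Take $v=M/c_2$ on $[0,\tau_1]$ and $v=0$ afterwards. Suppose that $h(\cdot,0)\le2K$ and $p(\cdot,0)\le P$, where $P\ge1$. The constants below depend on $\sigma'$ and $M$, but not on $\tau_1$ or $P$.

By (\ref{rel}), $Bp\ge Mb$ on $[1,\tau_1]$. Comparison with the eigenfunction for $\sigma(M)$, and then with $\zeta$, gives
$$h\le Ce^{-\sigma't}\ \mbox{ on }[0,\tau_1],\qquad h\le Ce^{-g(\tau_1+\tau_2-t)}\ \mbox{ on }[\tau_1,\tau_1+\tau_2].$$
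So $\int_0^{\tau_1+\tau_2}\|h\|_\infty dt\le C$, and (\ref{up}) yields
$$p\le CPe^{-\mu(t-\tau_1)}\quad\mbox{on }[\tau_1,\tau_1+\tau_2].$$
At all times $h\le(1+e^{-\beta t})K$. Thus, for $t\ge\tau_1$, $y(t)\Psi$ is a supersolution if $y'=(|\lambda|+Ce^{-\beta t})y$. Since $\mu\tau_2=|\lambda|\tau_3$, we obtain
$$p\le CPe^{-|\lambda|(\bar\tau-t)}\quad\mbox{on }[\tau_1+\tau_2,\bar\tau].$$
Given $n\ge2$, there is therefore $\ell>0$, independent of $\tau_1$ and $P$, such that $p\le P/n$ on $[\tau_1+\ell,\bar\tau-\ell]$. The ratio $(\tau_1+\ell)/(\bar\tau-\ell)$ tends to $\Theta$ if we let first $\tau_1\to+\infty$ and then $\sigma'\to\sigma$. So for each $n\ge2$ we have a release on an interval $[0,L_n]$, and a time $E_n\in[1,L_n)$, such that $E_n\le(\Theta+1/n)L_n$ and
\begin{equation}\label{cyc}
h(\cdot,0)\le2K,\quad p(\cdot,0)\le P,\quad P\ge1\quad\Longrightarrow\quad p\le P/n\ \mbox{ on }[E_n,L_n].
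\end{equation}

For $n=2,3,\dots$ in turn, repeat the $n$-th cycle $j_n$ times, where $j_nL_n\ge nL_{n+1}$. Let $S$ be the union of the initial parts $[0,E_n)$ of all these cycles. The cycle in progress at time $T$ has length $o(T)$, so the upper density of $S$ is at most $\Theta$.

For any data, $h\le2K$ from some time on. By (\ref{cyc}), each later cycle replaces the bound $P$ by $\max\{1,P/2\}$, so eventually we may take $P=1$. Then (\ref{cyc}) shows that the predators are eradicated outside $S$. By (i), the lower density of $S$ is at least $\Theta$. \hfill$\Box$

\section{Proof of Theorem \ref{t3}}

{\it Proof of} (i). Put $m(t)=\int_\Omega p\psi\,dx$. We first show that, for some $c_3>0$,
\begin{equation}\label{mean}
\int_0^Tm(t)\,dt\ge c_3T\quad\mbox{for large }T.
\end{equation}
Use (\ref{Z}) with the constant function $\xi=r_0/\|\rho\|_\infty$, and fix $L$ with $\alpha L-C_1\ge1$. Let $W$ be as in Lemma \ref{lpar}(c), with $t_0=kL$. The function $z=\xi e^{-X_k-W}$ satisfies
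$$\partial_tz-d_1\Delta z=-z\,Bp-d_1z|\nabla W|^2\le rz-\rho z^2-z\,Bp.$$
Hence $h\ge z$, and $X_{k+1}\le X_k+C_LN_{k+1}$. If $k$ is not quiet, then $N_{k+1}/\varepsilon_L>1$. In both cases of (\ref{Z}) we thus have $Z_{k+1}-Z_k\ge1-CN_{k+1}$, and summation gives $C\sum_{k=1}^nN_{k+1}\ge n+Z_1$. Since $N_{k+1}\le C_Lm(t)$ on $[(k+1)L,(k+2)L]$, (\ref{mean}) follows.

Suppose that (\ref{four}) fails. Then there is $R\in(0,4)$ such that
\begin{equation}\label{contra}
|S\cap(0,T)|\le\frac R\mu\log T\quad\mbox{for large }T.
\end{equation}
Choose $t_0\notin S$ such that $m<\min\{1,c_3/2\}$ on $[t_0,+\infty)\setminus S$. By (\ref{mean}) and (\ref{contra}),
\begin{equation}\label{peak}
\max_{[t_0,T]}m\ge\frac{cT}{\log T}\quad\mbox{for large }T.
\end{equation}
Call {\it outbreaks} the connected components of $\{t>t_0;\ m(t)>1\}$. They are contained in $S$, so each is a bounded interval, with $m=1$ at its endpoints. As $e^{\mu t}m(t)$ is nondecreasing, $m\le e^{\mu\ell}$ during an outbreak of length $\ell$. By (\ref{peak}), the lengths are unbounded.

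Let $J_1$ be the first outbreak of length greater than $1$, and let $J_{n+1}$ be the first outbreak longer than $J_n$. Write $\ell_n=|J_n|$ and $J_{n+1}=(t_n,t_n+\ell_{n+1})$, so that $t_n\to+\infty$. On $[t_0,t_n]$ we have $m\le e^{\mu\ell_n}$, and (\ref{peak}) gives $\log t_n\le(1+o(1))\mu\ell_n$. By (\ref{contra}), $\ell_{n+1}\le t_n$ for large $n$. Fix $R'\in(R,4)$. Using (\ref{contra}) again, we find that for large $n$
$$\Sigma_{n+1}:=\ell_1+\dots+\ell_{n+1}\le\frac R\mu\log(2t_n)\le R'\ell_n=R'(\Sigma_n-\Sigma_{n-1}).$$
This is the inequality of online bidding (cf. \cite{CKNY}). The ratios $Q_n=\Sigma_{n+1}/\Sigma_n$ satisfy
$$Q_n\le R'\Big(1-\frac1{Q_{n-1}}\Big)\le\frac{R'}4\,Q_{n-1}.$$
So $Q_n\to0$, although $Q_n>1$. This contradiction proves (i).

\medskip
{\it Proof of} (ii). Suppose that $h(\cdot,0)\le2K$. Take $v=M$ on $[0,2]$ and $v=0$ afterwards. By (\ref{rel}), $Bp\ge c_2b_0M$ on $[1,2]$, so $h\le Ce^{\|r\|_\infty t-c_2b_0M}$ for $t\ge2$. With $\delta=c_2b_0/\|r\|_\infty$, we get $\int_0^{\delta M}\|h\|_\infty dt\le C$. Then (\ref{up}) gives
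\begin{equation}\label{pulse}
\|p(\cdot,t)\|_\infty\le C\big(\|p(\cdot,0)\|_\infty+M\big)e^{-\mu t}\qquad(0\le t\le\delta M),
\end{equation}
where $C$ does not depend on $M$.

For $n\ge1$ let $T_n=\exp(2^n)$. Take $v=T_{n+1}/\delta$ on $[T_n,T_n+2]$ and $v=0$ elsewhere, and put
$$S=\bigcup_{n\ge1}\left[T_n,\ T_n+\frac{2^{n+1}+n}\mu\right].$$
For any data, (\ref{pulse}) applies on $[T_n,T_{n+1}]$ when $n$ is large. The numbers $P_n=\|p(\cdot,T_n)\|_\infty$ then satisfy $P_{n+1}\le C(P_n+T_{n+1})e^{-\mu(T_{n+1}-T_n)}$, so $P_n\to0$. Hence, for large $n$, $p\le Ce^{-n}$ on $[T_n,T_{n+1}]\setminus S$. Finally, for $T_n\le T<T_{n+1}$,
$$|S\cap(0,T)|\le\frac{2^{n+2}+n^2}\mu\le\Big(\frac4\mu+o(1)\Big)\log T.$$
Together with (i), this gives equality in (\ref{four}). \hfill$\Box$

\section{Final remarks}

For a finite removal rate, the results cover every choice of coefficients. If $\mu_\gamma\le0$, the number of predators stays bounded away from zero. If $\mu_\gamma>0$ and $\lambda_\gamma\ge0$, removal alone eradicates them. If $\lambda_\gamma<0<\mu_\gamma$, outbreaks recur under every $\gamma$-admissible control, and the least share of time they occupy is $\Theta$.

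As an example, take local predation and a constant $r$, and let the refuge $\{b=0\}$ be a closed disc of radius $R_1$ inside $\Omega$. Then $g=r$ and $\sigma=d_1j_0^2/R_1^2-r$, where $j_0$ is the first zero of the Bessel function $J_0$. In the regime $\lambda_\gamma<0<\mu_\gamma$ we have $0<\Theta<1$ if $R_1<j_0\sqrt{d_1/r}$, and $\Theta=1$ otherwise. In general, $\omega$ and $\gamma$ enter $\Theta$ only through the ratio $\mu_\gamma/|\lambda_\gamma|$, which is thus a natural objective in the choice of the control region.

Theorems \ref{t2} and \ref{t3} minimize the duration of the outbreaks, not their size. The releases are not bounded uniformly in time, they drive the prey to very low levels, and by (\ref{mean}) the mean number of predators cannot tend to zero. We have not determined the smallest exceptional sets for $\gamma=+\infty$. The assumption that $\Omega$ is planar, made also in \cite{ACD}, is used in the Appendix, above all in Lemma \ref{lpar}(c).

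\section{Appendix}

We take the following consequence of the Krein--Rutman theorem from \cite[Appendix]{ACD}. Problem (\ref{eig}) and its adjoint, in which $K\,B\Psi$ is replaced by $B^*(K\Psi)$, have the same principal eigenvalue $\Lambda(q,s)$. Their principal eigenfunctions belong to $H^2(\Omega)\subset C(\overline\Omega)$ and are strictly positive on $\overline\Omega$.

\begin{lemma}\label{leig}
{\rm(a)} $\Lambda(q,s)$ is nondecreasing in $q$ and nonincreasing in $s$, and
$$\Lambda(q,s)\ge\Lambda(q,0)-sc_0\|K\|_\infty\|B\|_{L(L^2(\Omega))}.$$
{\rm(b)} The function $\tau\mapsto\Lambda(q,e^\tau)$ is concave, hence continuous, on $\mathbb R$.

\noindent{\rm(c)} For every $\gamma\in[0,+\infty]$, conditions {\rm(\ref{crit})} and {\rm(\ref{crit2})} are equivalent.
\end{lemma}

{\it Proof.} If $w>0$ satisfies $-d_2\Delta w+qw-sc_0K\,Bw\ge\ell w$, then testing with the adjoint eigenfunction gives $\Lambda(q,s)\ge\ell$. This yields both monotonicities. The bound in (a) follows by multiplying (\ref{eig}) by $\Psi$ and using the Rayleigh formula for $\Lambda(q,0)$.

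For (b), let $\Psi_1,\Psi_2$ correspond to $s_1,s_2>0$, and put $w=\sqrt{\Psi_1\Psi_2}$. Applying $B$ to $2w\le\theta\Psi_1+\theta^{-1}\Psi_2$ for rational $\theta>0$, we get $Bw\le\sqrt{B\Psi_1\,B\Psi_2}$. Together with $\Delta w/w=\Delta\log w+|\nabla\log w|^2$, this gives
$$\sqrt{s_1s_2}\,\frac{Bw}w\le\frac12\sum_{i=1}^2s_i\frac{B\Psi_i}{\Psi_i},\qquad\frac{\Delta w}w\le\frac12\sum_{i=1}^2\frac{\Delta\Psi_i}{\Psi_i}.$$
Hence $2\Lambda(q,\sqrt{s_1s_2})\ge\Lambda(q,s_1)+\Lambda(q,s_2)$. A monotone midpoint concave function is concave.

For (c), if $\mu_\gamma=+\infty$, then every $\lambda_\gamma(s)$ is $+\infty$ by (a), and both conditions hold. Otherwise $\tau\mapsto\lambda_\gamma(e^\tau)$ is finite and concave, and it tends to $\mu_\gamma$ as $\tau\to-\infty$. So (\ref{crit}) implies (\ref{crit2}) by concavity, and the converse holds by continuity at $\tau=0$. \hfill$\Box$

\begin{lemma}\label{lcomp}
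Let $d>0$ and $0\le w\in L^\infty(\Omega)$. Suppose that $0\le\phi_n\in H^1(\Omega)$, $\|\phi_n\|_2=1$ and
$$-d\Delta\phi_n+nw\phi_n\le f_n,$$
where $(f_n)$ is bounded in $L^2(\Omega)$. Then, along a subsequence, $\phi_n\to\phi$ and $f_n\rightharpoonup f$ in $L^2(\Omega)$. The limit satisfies $0\le\phi\in H^1\cap L^\infty$, $\|\phi\|_2=1$, $w\phi=0$ and $-d\Delta\phi\le f$.
\end{lemma}

{\it Proof.} Testing with $\phi_n$ bounds $d\|\nabla\phi_n\|_2^2+n\int_\Omega w\phi_n^2\,dx$. So a subsequence converges weakly in $H^1$ and strongly in $L^2$, and $w\phi=0$. We drop the nonnegative term $nw\phi_n$ and pass to the limit. Finally, $\phi\le(I-d\Delta)^{-1}(f+\phi)\in H^2(\Omega)\subset L^\infty(\Omega)$. \hfill$\Box$

\begin{lemma}\label{lpar}
Let $(h,p)$ be a nonnegative solution of {\rm(\ref{sys})} with $h_0\not\equiv0$. The case $p\equiv0$ is allowed.

\noindent{\rm(a)} For $\theta\ge0$, the function $(1+\theta e^{-\beta t})K$ is a supersolution of the prey equation. If $0<\vartheta\le1$ and
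$$\vartheta'=\vartheta\big(\beta(1-\vartheta)-\|Bp\|_\infty\big),$$
then $\vartheta(t)K$ is a subsolution. Moreover, $\min h(\cdot,t)>0$ for $t>0$, and {\rm(\ref{erad})} implies that $h(\cdot,t)\to K$ uniformly.

\noindent{\rm(b)} If $u\le0$, then $\|p(\cdot,t+1)\|_\infty\le CN(t)$, where $C$ depends on the solution only through $\sup h$.

\noindent{\rm(c)} Let $\gamma<+\infty$, let $u$ be $\gamma$-admissible, and let $\psi>0$ be the eigenfunction for $\mu_\gamma$. Then $e^{\mu_\gamma t}\int_\Omega p\psi\,dx$ is nondecreasing, and $p(\cdot,t+1)\ge cN(t)$. For each $L>0$ there is $C_L$ such that $N(t)\le C_LN(t')$ whenever $t\le t'\le t+L$, and such that the solution of
$$\partial_tW-d_1\Delta W=Bp,\qquad\partial_\nu W=0,\qquad W(\cdot,t_0)=0$$
satisfies $0\le W\le C_LN(t_0+L)$ on $\Omega\times[t_0,t_0+L]$. The constants do not depend on the data or the control.
\end{lemma}

{\it Proof.} (a) For $z=y(t)K$ we have
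$$\partial_tz-d_1\Delta z-rz+\rho z^2=K\big(y'+\rho Ky(y-1)\big),$$
and $\rho K\ge\beta$. This proves the first two assertions. Positivity follows from that of the heat kernel, since the coefficients are bounded on bounded time intervals. If (\ref{erad}) holds, then $\vartheta\to1$, and so $h\to K$.

(b) Shift $t$ to $0$. For $0<t\le1$, Duhamel's formula and (\ref{heat}) give
$$\|p(\cdot,t)\|_2\le Ct^{-1/2}N(0)+C\int_0^t\|p(\cdot,t')\|_2\,dt'.$$
By Gronwall's lemma, $\|p(\cdot,t)\|_2\le Ct^{-1/2}N(0)$. A second application of Duhamel's formula gives
$$\|p(\cdot,1)\|_\infty\le CN(0)+C\int_0^1(1-t)^{-1/2}\|p(\cdot,t)\|_2\,dt\le CN(0).$$

(c) The monotonicity follows by testing with $\psi$, and it implies $N(t)\le C_LN(t')$. With $a_1=\|a\|_\infty+\gamma$ we have
$$f:=\partial_tp-d_2\Delta p+a_1p\ge0,$$
so the lower bound for $p$ follows from (\ref{heat}). Now shift $t_0$ to $0$. Integration over $\Omega\times(0,L)$ gives
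$$\int_0^L\|f\|_1\,dt\le N(L)+a_1\int_0^LN\,dt\le C_LN(L).$$
For $0<t\le L$, (\ref{heat}) and the boundedness of $B$ on $L^2$ yield
$$\|p(\cdot,t)\|_2\le C_L\Big(\frac{N(0)}{\sqrt t}+\int_0^t\frac{\|f(\cdot,\tau)\|_1}{\sqrt{t-\tau}}\,d\tau\Big),\qquad\|W(\cdot,t)\|_\infty\le C_L\int_0^t\frac{\|p(\cdot,t')\|_2}{\sqrt{t-t'}}\,dt'.$$
We insert the first bound into the second and use $\int_\tau^t(t-t')^{-1/2}(t'-\tau)^{-1/2}dt'=\pi$. After enlarging $C_L$, this gives $\|W(\cdot,t)\|_\infty\le C_LN(L)$. \hfill$\Box$

\end{document}
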